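# Does a larger augmentation parameter speed up the augmented Lagrangian algorithm for convex quadratic optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known bounds on the speed of the augmented Lagrangian algorithm for convex quadratic optimization improve when the augmentation parameter $r$ grows. We ask whether the algorithm itself does. Let $N(r)$ be the number of iterations that it needs, with exact subproblem solves and a constant parameter $r$, to solve a given problem exactly from the worst starting multiplier. We show that $\min(N(r),5)$ is nonincreasing. Conversely, any integers $\geq3$ that obey this rule are the values of $N$, for some linear optimization problem, on any finitely many prescribed disjoint compact intervals. With a positive tolerance and starting multipliers at a bounded distance from the dual solution set, the slowdown caused by a larger parameter is limited. We determine its largest possible size up to an absolute constant, when the parameter is at least doubled, the smaller one is allowed at least five iterations, and the tolerance is small. From a single starting multiplier, the constraint norms of finitely many iterations after the first can approximate any continuous nonnegative functions of $r$, on a compact interval, that are nonincreasing in the iteration index.

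**Key-words:** Augmentation parameter – augmented Lagrangian – convex quadratic optimization – iteration complexity – linear optimization – proximal algorithm.

## 1 Introduction

The augmented Lagrangian (AL) algorithm of Hestenes [12] and Powell [17] has one parameter to tune, the augmentation parameter $r$. Its choice is usually described as a trade-off: a larger value gives harder subproblems, but fewer of them. This paper examines the second half of that description for the convex quadratic program (QP)

$$
\min_x\ \tfrac12x^\top Qx+q^\top x\quad\text{subject to}\quad l\le Cx\le u. \tag{1.1}
$$

Here $Q\succcurlyeq0$ has order $n$, $C$ is $m\times n$, and the bounds $l<u$ may be infinite. When $Q=0$, we speak of a linear program (LP).

Delbos and Gilbert [5, theorem 4.4] proved that each iteration after the first multiplies the constraint norm by at most $\min(L/r,1)$. The constant $L$ depends on the problem and on the distance from the starting multiplier to the dual solution set. Chiche and Gilbert [4] extended this result to infeasible problems. Like the earlier asymptotic estimates [18, 15], the general bound in [11], and the finite termination results for LP's [2], these results favor large parameters. A comment in [5, section 2] accordingly says that larger parameters give faster convergence, and the rate measured in [5, figure 1] does decrease with $r$. For equality constraints and $Q\succ0$, the comment is justified by a spectral decomposition [9]. With inequalities, however, comparing two upper bounds does not compare two runs. *On a given problem, how can the number of iterations depend on $r$?*

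We give three answers. The first two concern the worst starting multiplier, so that a small parameter cannot win by a lucky start.

- Let $N(r)$ be the worst-case number of iterations to exact termination. If $N(r)\le4$, no larger parameter is slower. From five iterations on, any pattern can be prescribed on finitely many disjoint compact intervals (theorem 4.2). For instance, some LP is solved in at most five iterations from *every* multiplier when $r=1$, but takes a million iterations from the zero multiplier for every $r\in[2,1000]$.

- Suppose that, with the parameter $r$, the tolerance $\varepsilon$ is reached in $N$ iterations from every multiplier within a distance $\beta$ of the dual solution set. With a parameter $R\geq r$, the tolerance $2\varepsilon$ is then reached from these multipliers in
$$
O\left(\lceil M\rceil\,\frac{\log(\beta/(R\varepsilon))}{\log\chi}\right)\ \text{iterations},\qquad M:=\frac{Nr}{R},\quad \chi:=\max\Big(2,M,\frac1M\Big), \tag{1.2}
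$$
provided $\beta/(R\varepsilon)\geq\chi$. This order is attained whenever $R\geq2r$, $N\geq5$, and $\beta/(R\varepsilon)\geq\chi^{30}$ (theorems 4.4 and 4.5).

- From the zero multiplier, over a finite horizon and a compact range of parameters, the constraint norms after the first iteration can approximate any continuous family of nonincreasing convergence curves (theorem 4.6).

We know of no earlier study of this question. Its closest relatives concern GMRES, for which any nonincreasing convergence curve is possible [10] and a larger restart parameter can be slower [7]. Slow phases of other primal-dual methods, before the active set is identified, are analyzed in [14, 6]. Chaining small gadgets of very different scales, as we do, is a familiar technique in lower bounds for pivoting methods [13, 8]. Our upper bound uses two classical estimates for gradient flows, which are credited where they appear.

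Section 2 recalls the algorithm and defines its iteration counts. Section 3 collects the tools: properties of the proximal mapping, a way of realizing a polyhedral function as the dual function of an LP, and the function on which our lower bounds rest. The three answers are proved in section 4. Section 5 discusses their consequences for measuring the rate of convergence and for updating $r$.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\|w\|_G:=(w^\top Gw)^{1/2}$ for $G\succ0$. We set $t^+:=\max(t,0)$ and $\log^+t:=(\log t)^+$. The indicator function of a set $W$ is $\mathcal I_W$. The range and null space of a matrix $A$ are $\mathcal R(A)$ and $\mathcal N(A)$.

## 2 The AL algorithm and its iteration counts

All the problems (1.1) considered in this paper have a solution. As in [5], the constraint is written $y=Cx$ with $l\le y\le u$, and the augmented Lagrangian is

$$
\ell_r(x,y,\lambda):=\tfrac12x^\top Qx+q^\top x+\lambda^\top(y-Cx)+\tfrac r2\|y-Cx\|^2 .
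$$

The set of optimal multipliers is denoted by $\mathcal S_D$.

> **AL algorithm.** Given $\lambda_0\in\mathbb R^m$ and a tolerance $\varepsilon\geq0$, do for $k=0,1,\dots$
>
> 1. Choose $r_k>0$ and compute a minimizer $(x_{k+1},y_{k+1})$ of $\ell_{r_k}(\cdot,\cdot,\lambda_k)$ subject to $l\le y\le u$.
> 2. Set $g_{k+1}:=Cx_{k+1}-y_{k+1}$ and $\lambda_{k+1}:=\lambda_k-r_kg_{k+1}$.
> 3. Stop if $\|g_{k+1}\|\le\varepsilon$.

Three comments are in order.

1. The subproblems are solved exactly. They have solutions, and $\lambda_k$ and $g_k$ do not depend on which ones are selected [5, sections 2 and 3.2].
2. We regard the sequences as continued after the stopping test is passed. Both $\|g_k\|$ and $\operatorname{dist}(\lambda_k,\mathcal S_D)$ are nonincreasing [5, proof of theorem 4.4]. Moreover, $g_k=0$ if and only if $\lambda_{k-1}\in\mathcal S_D$, so that the last iteration of an exact run only confirms optimality.
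3. Except in proposition 5.1, the parameter is constant during a run.

For $r>0$, $\varepsilon\geq0$, and $\beta\in\,]0,+\infty]$, define

$$
\begin{aligned}
K(r,\lambda_0,\varepsilon)&:=\inf\{k\geq1:\|g_k\|\le\varepsilon\},\\
N(r,\beta,\varepsilon)&:=\sup\{K(r,\lambda_0,\varepsilon):\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta\},\\
N(r)&:=N(r,+\infty,0).
\end{aligned}
$$

## 3 Convex analysis tools

### 3.1 Proximality

The dual function is $\delta(\lambda):=-\inf\{\ell_0(x,y,\lambda):x\in\mathbb R^n,\ l\le y\le u\}$. Its domain is a polyhedron, on which $\partial\delta$ is nonempty [5, section 3.1]. Let $J_r\lambda$ be the minimizer of $\delta+\|\cdot-\lambda\|^2/(2r)$. By Rockafellar's theorem [18],

$$
\lambda_{k+1}=J_{r_k}\lambda_k\qquad\text{and}\qquad g_{k+1}\in\partial\delta(\lambda_{k+1}).
$$

The mapping $J_r$ is nonexpansive, and $J_r\lambda=\mu$ if and only if $(\lambda-\mu)/r\in\partial\delta(\mu)$. Hence $J_r(\mathbb R^m)=\operatorname{dom}\delta$, and the resolvent identity holds for all $r,R>0$:

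$$
J_R\lambda=J_r\Big(\frac rR\,\lambda+\Big(1-\frac rR\Big)J_R\lambda\Big). \tag{3.1}
$$

It gives

$$
\|J_r\lambda'-J_R\lambda\|\le\|\lambda'-\lambda\|+|1-r/R|\,\|\lambda-J_R\lambda\|, \tag{3.2}
$$

so that each iterate depends continuously on $(r,\lambda_0)$.

The first lemma is a discrete form of a regularizing estimate of Brezis [3]. For $h=0$, see [11].

**Lemma 3.1** *Let $h\in\partial\delta(\mu)$. A run with parameter $R$ satisfies, for $k\geq1$,*
$$
\|g_k\|^2\le\|h\|^2+\frac{\|\lambda_0-\mu\|^2}{k^2R^2}.
$$

PROOF. Set $E_0:=\|\lambda_0-\mu\|^2$ and $E_i:=\|\lambda_i-\mu\|^2+2iR(\delta(\lambda_i)-\delta(\mu))$ for $i\geq1$. Since $\lambda_{i-1}=\lambda_i+Rg_i$ and $g_i\in\partial\delta(\lambda_i)$,
$$
\begin{aligned}
\|\lambda_{i-1}-\mu\|^2&\geq\|\lambda_i-\mu\|^2+2R(\delta(\lambda_i)-\delta(\mu))+R^2\|g_i\|^2,\\
\delta(\lambda_{i-1})&\geq\delta(\lambda_i)+R\|g_i\|^2 .
\end{aligned}
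$$
Therefore $E_{i-1}-E_i\geq(2i-1)R^2\|g_i\|^2$. Summing and using the monotonicity of $\|g_i\|$ gives $E_0-E_k\geq k^2R^2\|g_k\|^2$. Finally,
$$E_k\geq\|\lambda_k-\mu\|^2+2kR\,h^\top(\lambda_k-\mu)\geq-k^2R^2\|h\|^2. \qquad\square$$

**Lemma 3.2** *Let $0<r\le R$, $g\in\partial\delta(\lambda)$, and let $N\geq1$ be an integer. With $j:=\lceil Nr/R\rceil$, there holds $\|J_R^j\lambda-J_r^N\lambda\|\le3R\|g\|$.*

PROOF. Let $\lambda(\cdot)$ solve $-\dot\lambda(t)\in\partial\delta(\lambda(t))$ with $\lambda(0)=\lambda$. This curve is $\|g\|$-Lipschitz [3]. The error estimate of Nochetto, Savaré, and Verdi [16] (see also [1, theorem 4.0.4]) states that
$$\|J_t^k\lambda-\lambda(kt)\|\le t\|g\|/\sqrt2\qquad\text{for all }t>0\text{ and }k\geq1.$$
Since $|jR-Nr|\le R$, the distance to be estimated is at most $(R/\sqrt2+R+r/\sqrt2)\|g\|$. $\square$

The next lemma transfers examples from LP's to strictly convex QP's.

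**Lemma 3.3** *Consider an LP, compact sets $\mathcal P\subset\,]0,+\infty[$ and $\mathcal B\subset\mathbb R^m$, an integer $\bar k$, and $\xi>0$. There is a QP with $Q=I$ and $m$ constraints whose constraint values $g_k$ are within $\xi$ of those of the LP, for all $r\in\mathcal P$, $\lambda_0\in\mathcal B$, and $k\le\bar k$.*

PROOF. Replace $Q=0$ by $\vartheta I$ with $\vartheta>0$, and let $J_r^\vartheta$ be the new proximal mapping. Fix $(r,\lambda)$. Let $(x,y)$ and $(x',y')$ solve the subproblems of the LP and of the QP, with constraint values $g$ and $g'$. If $\ell_r$ is the AL of the LP, the optimality of these two points gives
$$
\tfrac r2\|g'-g\|^2\le\ell_r(x',y',\lambda)-\ell_r(x,y,\lambda)\le\tfrac\vartheta2\|x\|^2 .
$$
Hence $J_r^\vartheta\lambda\to J_r\lambda$ as $\vartheta\downarrow0$. By (3.2), $J_{r'}^\vartheta\lambda'\to J_r\lambda$ whenever $(\vartheta,r',\lambda')\to(0,r,\lambda)$. This property passes to the iterates and implies their uniform convergence on compact sets. Finally, taking $\sqrt\vartheta\,x$ as the variable makes $Q=I$ without changing $\lambda_k$ or $g_k$. $\square$

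### 3.2 Realization of a polyhedral function by an LP

We call *model* a norm $\|\cdot\|_G$ on $\mathbb R^d$ together with a function

$$
f(w)=c^\top w+\sum_{i=1}^{m_1}e_i(w)^++\mathcal I_W(w),\qquad W=\{w:e_i(w)\geq0\ \text{for}\ m_1<i\le m_2\},
$$

where the $e_i$ are affine and $W$ is nonempty and bounded. Its *iterates* are defined from $w_0\in\mathbb R^d$ by letting $w_{k+1}$ minimize $f+\|\cdot-w_k\|_G^2/(2r_k)$.

**Lemma 3.4** *Given a model and $\bar w\in\mathbb R^d$, there are an LP with $m=m_2+2d$ constraints, having a solution, and an affine isometry $\iota$ from $(\mathbb R^d,\|\cdot\|_G)$ into $\mathbb R^m$ such that*

*(i) $\delta\circ\iota=f+\text{constant}$, and $\delta=+\infty$ outside $\iota(\mathbb R^d)$,*

*(ii) the orthogonal projection of $0$ onto $\iota(\mathbb R^d)$ is $\iota(\bar w)$.*

PROOF. Write $e(w)=(e_i(w))_{i\le m_2}=Ew+e(0)$. Take $t>0$ so small that $G-t^2E^\top E=2B^2$ for some $B\succ0$, and set
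$$
\iota(w):=\big(t\,e(w),\ b'+Bw,\ b''-Bw\big)=Aw+\iota(0).
$$
Then $A^\top A=G$. Since $B$ is invertible, $b'-b''$ can be chosen so that $A^\top\iota(\bar w)=0$, which is (ii). Adding the same large vector to $b'$ and $b''$ makes the last $2d$ components of $\iota$ nonnegative on $W$.

Choose $C$ with $\mathcal N(C^\top)=\mathcal R(A)$, and set $q:=C^\top\iota(0)$. The dual function is then $\sup_{l\le y\le u}(-y^\top\lambda)$ on $\iota(\mathbb R^d)$ and $+\infty$ elsewhere. Take the intervals $[-1/t,0]$ for the first $m_1$ components of $y$ and $[0,+\infty[$ for the others. This gives $\delta(\iota(w))=f(w)-c^\top w$. Translating the box by $-AG^{-1}c$ yields (i).

Since $W$ is compact, $\delta$ has a finite minimum. The LP therefore has a solution, by linear programming duality. $\square$

If $\iota(w_0)$ is the projection of $\lambda_0$ onto $\iota(\mathbb R^d)$, the lemma implies that

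$$
\lambda_k=\iota(w_k)\ \ (k\geq1),\qquad \|g_k\|=\|w_k-w_{k-1}\|_G/r_{k-1}\ \ (k\geq2). \tag{3.3}
$$

For $k=1$, the second relation holds with "$\geq$", and with equality if $\lambda_0=\iota(w_0)$. We can therefore argue on models, and any one starting point can be made to correspond to $\lambda_0=0$. Three operations on models will be used.

- *Product.* The functions and the squared norms are added. The factors then evolve independently.
- *Time scaling.* The iterates of $f/R$ with parameter $Rr$ are those of $f$ with parameter $r$. The constraint norms are divided by $R$.
- *Space scaling.* Multiplying $f$ and $G$ by $t^2$ preserves the iterates. Distances and constraint norms are multiplied by $t$.

**Example 3.5** Take $G=I$, $f(a,b)=a+\Delta b$ on the triangle $\{a\geq0,\ b\geq0,\ a+b\le1\}$, and $w_0=(3,1)$, with $\Delta>0$ small. For $r=1$, one finds $w_1=(1,0)$ and $w_2=0$, so that $g_3=0$. For $r=3$, one finds $w_k=(0,1-3k\Delta)$ as long as $3k\Delta\le1$. The constraint norm then stays equal to $\Delta$ for about $1/(3\Delta)$ iterations. $\square$

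In this example the small parameter is merely lucky, since it is the slower one when $w_0=(0,1)$. The next construction removes the role of the starting point.

### 3.3 A cascade

Fix integers $p\geq1$ and $D\geq0$, and numbers $\tau\in\,]0,1]$ and $\bar r\in\,]0,1[$. For $s>0$, set

$$
\theta:=\bar rs,\qquad \sigma:=\frac{\theta+s}2,\qquad \alpha:=1+\sigma,\qquad \Lambda:=\frac\alpha\tau,\qquad \nu:=1+\Lambda+\alpha .
$$

We take $s>0$, and then $\eta>0$, small enough to have

$$
2\sigma\le\tau(1-s)\qquad\text{and}\qquad \eta\,\max\big(\alpha\nu,\,2(D+3)^2\big)\le(\sigma-\theta)^2 . \tag{3.4}
$$

Then $s<1/2$ and $e:=\eta\alpha\nu\le1/16$. Put $(\bar a,\bar b):=(D+1+e,\ D-3e)$.

The cascade is made of two kinds of blocks, each having a state $z=(a,b)\in\mathbb R^2$.

| | detector | delay (used only if $D\geq1$) |
|---|---|---|
| set $Z$ | $0\le b\le a,\ a+b\le\alpha$ | $[0,D+2]^2$ |
| cost $\varphi(z)$ | $a-sb+\Lambda(a+b-2\sigma)^+$ | $a+b$ |
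| $\operatorname{in}(z)$ | $(a-b)/\alpha$ | $\min(a/\bar a,\ b/\bar b)$ |
| $\operatorname{out}(z)$ | $(b-\theta)/(\sigma-\theta)$ | $a-3b$ |
| path | $(\alpha,0)$, then $(\sigma,\sigma)$ | $(\bar a-i,\bar b-i)$ for $i=0,\dots,D-1$, then $(1,0)$ |

A block is *loaded* at the first point of its path, where $\operatorname{in}=1$. It is *firing* at the last point, where $\operatorname{out}=1$. At the other points of the path and at $0$, there holds $\operatorname{out}\le0$. Also, $\operatorname{in}\geq0$ on $Z$.

If $D=0$, the cascade has $p$ detectors. If $D\geq1$, it has $2p$ blocks, alternately a delay and a detector. It is the model defined on $w=(z_1,z_2,\dots)$ by

$$
\begin{gathered}
\|w\|_G^2:=\sum_j\eta^{j-1}\|z_j\|^2,\qquad f(w):=\sum_j\eta^{j-1}\varphi_j(z_j)+\mathcal I_W(w),\\
W:=\{w:\ z_j\in Z_j\ \text{and}\ \operatorname{in}(z_{j+1})\geq\operatorname{out}(z_j)\ \text{for all }j\}.
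\end{gathered}
$$

Its only minimizer is $0$.

The idea is the following. While a detector falls from its loaded state, its second coordinate grows at a speed of at most $s$. A proximal step only uses the slope at its endpoint, and with $r=1$ it misses the steep term of $\varphi$. The fall then lasts long enough for the detector to fire, which loads the next block. A sufficiently smaller parameter meets the steep term and ends the fall sooner. A sufficiently larger one reaches $0$ at once.

**Lemma 3.6** *Let $r>0$, $\kappa:=2\lceil\tau/r\rceil-1$, and $\kappa':=\lceil(D+2)/r\rceil$. The cascade has the following properties.*

*(i) If $\kappa r\le\bar r$, then $N(r)\le2\kappa+3$ when $D=0$, and $N(r)\le2\kappa+2\kappa'+1$ when $D\geq1$.*

*(ii) If $D=0$ and $r\geq\tau$, then $N(r)\le p+3$.*

*(iii) If $D=0$ and $r\geq\alpha/(1-s)$, then $N(r)\le3$.*

PROOF. Consider any run. Step $k$ is the one leading from $w_{k-1}$ to $w_k$. We only consider $k\geq2$, so that $w_{k-1}\in W$. A block is *free* at step $k$ if it is the first block or if its predecessor has $\operatorname{out}\le0$ in $w_k$.

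*First stage: motion of a detector.* Let a detector move from $(a,b)$ to $(a',b')$, and put $h:=a+b$ and $h':=a'+b'$. Call the step *busy* if $b'>0$, or if the detector is free and $h'>0$.

If $b'>0$, moving this block alone in the direction $(0,-1)$ or $(-1,-1)$ is feasible at $w_k$, since $\operatorname{in}$ does not decrease and $\operatorname{out}$ decreases. If the block is free and $b'=0<a'$, the direction $(-1,0)$ is feasible. The derivative of the proximal objective along a feasible direction is nonnegative. Hence $b'\le b+rs$ at every step, and a busy step satisfies

$$
0<h'\le h-r(1-s),\qquad\text{and also}\quad h'\le h-r\Lambda\ \ \text{if } h'>2\sigma. \tag{3.5}
$$

In a string of consecutive busy steps, those ending with $h'>2\sigma$ come first. There are fewer than $\tau/r$ of them, since $h\le\alpha=\tau\Lambda$. After one more step, $h\le2\sigma\le\tau(1-s)$, and fewer than $\tau/r$ further busy steps can follow. Thus *there are at most $\kappa$ consecutive busy steps*.

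By (3.5), a step starting from $0$ is not busy. It follows that

$$
\text{a detector that is free at all steps }k\geq k_0\text{ vanishes in }w_k\text{ for all }k\geq k_0+\kappa. \tag{3.6}
$$

*Second stage: proof of (i).* Let $k\geq\kappa+2$. For each detector, one of the steps $k-\kappa,\dots,k$ is not busy, and so ends with a zero second coordinate. Hence $b\le\kappa rs\le\theta$ in $w_k$. Every block that follows a detector is therefore free from step $\kappa+2$ on. If $D=0$, (3.6) gives $w_{2\kappa+2}=0$.

Let $D\geq1$. For a free delay with $a'>0$, the direction $(-1,0)$ is feasible, so that $a'\le a-r$. The first coordinates of the delays thus vanish for $k\geq\kappa+\kappa'+1$. From that step on, the detectors are free. Also, the direction $(0,-1)$ is then feasible for a delay with $b'>0$, so that $b'\le b-r$. Together with (3.6), this gives $w_{2\kappa+2\kappa'}=0$.

*Third stage: proof of (ii) and (iii).* If $r\geq\tau$, then $\kappa=1$. By (3.6) and induction, block $j$ vanishes for $k\geq j+2$, so that $w_{p+2}=0$. If $r(1-s)\geq\alpha$, no step is busy, by (3.5). All the second coordinates then vanish in $w_2$. All the blocks are thus free at step 2, and $w_2=0$. $\square$

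We now describe a long run. For each block $j$ in turn, and each point of its path except the last, form the vector in which block $j$ is at that point and the other blocks vanish. We make one exception: when block $j>1$ is loaded, block $j-1$ is firing. Append the vector in which the last block fires and the others vanish. This defines nonzero points $\zeta_1,\dots,\zeta_{p(D+1)+1}$ of $W$.

Set $\zeta_{p(D+1)+2}:=0$. Let $\zeta_0$ have a single nonzero block, the first, equal to $(\nu,0)$ if $D=0$ and to $(\bar a+1,\bar b+1)$ otherwise.

**Lemma 3.7** *With $r=1$ and $w_0=\zeta_0$, there holds $w_k=\zeta_k$ for $k\le p(D+1)+2$. Moreover, $\|g_{k+1}\|\geq\eta^p$ for $1\le k\le p(D+1)$.*

PROOF. For a block, a point $z$, and an affine function $\psi$, let $S(z,\psi)$ be the minimizer on $Z$ of $\varphi+\psi+\frac12\|\cdot-z\|^2$. We record three kinds of moves.

*Unforced moves.* There holds $S(z,0)=0$ when $z=0$ or $z$ is firing. For a firing detector, this is because the gradient at $0$, namely $(1-\sigma,-s-\sigma)$, has nonnegative scalar products with $(1,0)$ and $(1,1)$. The other cases are clear. For a delay, $S(\cdot,0)$ also performs all the moves of the path but the last.

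*Loading.* Let $\psi:=\nu(a-b)$ for a detector and $\psi:=(1+\bar a)a+(1+\bar b)b$ for a delay. Then $S(0,-\psi)$ is the loaded state. Indeed, the gradient there is $(0,\Lambda-s+\nu)$ for a detector and $0$ for a delay. Let $\mu$ be the value of $\psi$ at the loaded state. Then $\psi\geq\mu\operatorname{in}$ on $Z$, with equality at that state. By (3.4), $\eta\mu\le(\sigma-\theta)^2$.

*Firing.* Let $z$ be the last but one point of a path. Let $\mu$ be the constant of the next block, or $0$ if there is none. We claim that $S(z,\eta\mu\operatorname{out})$ is the firing state.

For a delay, $\eta\mu=e$ and $z=(2+e,1-3e)$, so that the gradient vanishes at $(1,0)$. For a detector, the gradient at $(\sigma,\sigma)$ of the objective without its term in $\Lambda$ is $(0,-t)$, where
$$t:=s-\sigma-\frac{\eta\mu}{\sigma-\theta}\in[0,1],$$
since $s-\sigma=\sigma-\theta$. On $Z$, we have $b-\sigma\le(a+b-2\sigma)/2$. Hence $-t(b-\sigma)+\Lambda(a+b-2\sigma)^+\geq0$, and the claim follows by convexity.

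Consider now the passage from $\zeta_k$ to $\zeta_{k+1}$. Suppose first that it makes no block fire, or only the last one. Then each block of $\zeta_{k+1}$ minimizes its own term of the proximal objective on $Z_j$. For $k=0$, this holds because the gradient of the first term is $(0,\Lambda-s)$ or $0$. Since $\zeta_{k+1}\in W$, it is the next iterate.

Otherwise, a block $j$ fires and block $j+1$ is loaded. With the $\mu$ and $\psi$ of block $j+1$, add
$$\eta^j\big(\mu\operatorname{out}(z_j)-\psi(z_{j+1})\big)$$
to the objective. This term is nonpositive on $W$ and vanishes at $\zeta_{k+1}$. By the above, $\zeta_{k+1}$ minimizes the modified objective on $\prod_jZ_j$. It therefore minimizes the original one on $W$.

Finally, each move along a path decreases $a$ by at least $1$, and all the weights are at least $\eta^{2p}$. The bound on $\|g_{k+1}\|$ follows from (3.3). $\square$

## 4 Dependence of the iteration counts on the parameter

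### 4.1 Exact termination from the worst multiplier

**Proposition 4.1** *For any convex QP having a solution, $r\mapsto\min(N(r),5)$ is nonincreasing.*

PROOF. Let $r\le R$. Both $J_r$ and $J_R$ have the convex set $\operatorname{dom}\delta$ as their range. By (3.1), $J_R(\operatorname{dom}\delta)\subset J_r(\operatorname{dom}\delta)$. Therefore
$$
J_R^k(\mathbb R^m)\subset J_r^k(\mathbb R^m)\qquad\text{for }k=0,1,2.
$$
Next, if $\bar\lambda:=J_r\lambda\in\mathcal S_D$, then $\partial\delta(\bar\lambda)$ contains $0$ and $(\lambda-\bar\lambda)/r$. By convexity, it contains $(\lambda-\bar\lambda)/R$, so that $J_R\lambda=\bar\lambda$.

Suppose that $N(r)=k+2$ with $k\in\{0,1,2\}$. Then $J_r$ maps $J_r^k(\mathbb R^m)$ into $\mathcal S_D$. By the two observations, $J_R$ maps $J_R^k(\mathbb R^m)$ into $\mathcal S_D$, that is, $N(R)\le N(r)$. The case $N(r)=1$ would mean that $\mathcal S_D=\mathbb R^m$ and is trivial. $\square$

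The inequality $N(r)\le2$ means that $\operatorname{dom}\delta=\mathcal S_D$, which does not involve $r$. We leave this case aside.

**Theorem 4.2** *Let $I_1<\dots<I_\ell$ be disjoint compact intervals of $]0,+\infty[$, possibly reduced to points, and let $N_1,\dots,N_\ell$ be integers $\geq3$. The following properties are equivalent:*

*(i) the sequence $\min(N_i,5)$ is nonincreasing,*

*(ii) some convex QP having a solution satisfies $N(r)=N_i$ for all $i$ and $r\in I_i$,*

*(iii) some LP having a solution satisfies $N(r)=K(r,0,0)=N_i$ for all $i$ and $r\in I_i$.*

*When the intervals are points, the LP can be taken with at most $9\sum_iN_i$ constraints.*

PROOF. Clearly (iii) implies (ii), which implies (i) by proposition 4.1. Assume (i), and let $r_-:=\min I_1$ and $r_+:=\max I_\ell$.

Let $i$ be such that $N_i\geq4$, and let $R\in I_i$. Take a cascade with
$$
D=0,\qquad p=N_i-3,\qquad \tau=r_-/R,\qquad \bar r=(\max I_{i-1})/R,
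$$
or $\bar r=1/2$ if $i=1$. If $i<\ell$, choose $s$ so small that $\alpha/(1-s)\le(\min I_{i+1})/R$. Divide $f$ by $R$. For $r\geq r_-$, lemma 3.6 applies to $r/R$ with $\kappa=1$. For $r\in I_j$, it gives
$$
N(r)\le\min(N_i,5)\ \text{ if }j<i,\qquad N(r)\le N_i\ \text{ if }j=i,\qquad N(r)\le3\ \text{ if }j>i .
$$
By lemma 3.7, the run from $\zeta_0$ with parameter $R$ has $w_{p+1}\neq0$, and so takes at least $N_i$ iterations. By continuity, this remains true for the parameters in a neighborhood of $R$. Finitely many of these neighborhoods cover $I_i$.

Form the product of the corresponding cascades, over all $i$, with one more factor. This factor is $f(w)=w$ on $[0,r_-]$, with $G=1$, started at $r_-+r_+$. For $r\in[r_-,r_+]$, it takes exactly three iterations from this point and at most three from any other.

Let $r\in I_j$. By (i), each factor takes at most $N_j$ iterations from any point. One factor takes exactly $N_j$ from its designated starting point. Lemma 3.4 now gives (iii).

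When the intervals are points, one cascade per index suffices. It contributes $9p-1$ constraints, and the last factor contributes $4$. $\square$

The phenomenon does not require a linear objective or a zero tolerance.

**Corollary 4.3** *Assume property (i) of theorem 4.2, and let $\beta,\varepsilon\in\,]0,+\infty[$. There is a QP with $Q=I$ such that, for all $i$ and $r\in I_i$,*
$$
\max_{\|\lambda_0\|\le\beta}K(r,\lambda_0,\varepsilon)=K(r,0,\varepsilon)=N_i .
$$

PROOF. Take the LP of theorem 4.2. For $r\in I_i$, it has $g_{N_i+1}=0$ from every multiplier and $g_{N_i}\neq0$ from $\lambda_0=0$. By compactness and space scaling, we can assume that the latter vector has a norm $>2\varepsilon$, for all $i$ and $r\in I_i$. Apply lemma 3.3 with $\xi=\varepsilon$. $\square$

### 4.2 The largest possible slowdown at a given tolerance

The long run of lemma 3.7 passes through geometrically decreasing scales. The next theorem shows that this is unavoidable. Recall from (1.2) that $M=Nr/R$ and $\chi=\max(2,M,1/M)$.

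**Theorem 4.4** *Consider a convex QP having a solution. Let $0<r\le R$ and $\beta,\varepsilon\in\,]0,+\infty[$, and suppose that $N(r,\beta,\varepsilon)\le N$ for an integer $N$. Then*
$$
N(R,\beta,2\varepsilon)\le1+7\lceil M\rceil\left\lceil\frac{\log^+(\beta/(R\varepsilon))}{\log\chi}\right\rceil .
$$

PROOF. Consider a run with parameter $R$ and $\operatorname{dist}(\lambda_0,\mathcal S_D)\le\beta$, and fix $j\geq1$. Start an auxiliary run at $\lambda_j$ with parameter $r$. Since $\operatorname{dist}(\lambda_j,\mathcal S_D)\le\beta$, the point $\mu:=J_r^N\lambda_j$ has a subgradient of norm at most $\varepsilon$.

Since $\lambda_j=J_r(\lambda_j+rg_j)$ and $J_r$ is nonexpansive, each step of the auxiliary run has a length at most $r\|g_j\|$. Hence $\|\lambda_j-\mu\|\le Nr\|g_j\|$. Lemma 3.1, applied from $\lambda_j$, gives

$$
\|g_{j+1}\|^2\le\varepsilon^2+M^2\|g_j\|^2 . \tag{4.1}
$$

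We claim that

$$
\|g_{j+7\lceil M\rceil}\|^2\le\varepsilon^2+\chi^{-2}\|g_j\|^2 . \tag{4.2}
$$

If $M\le1/2$, then $M=1/\chi$, and (4.2) follows from (4.1) and the monotonicity of the constraint norm. Otherwise, $\chi\le2\lceil M\rceil$. Lemma 3.2 gives $\|\lambda_{j+\lceil M\rceil}-\mu\|\le3R\|g_j\|$. Applying lemma 3.1 to the next $6\lceil M\rceil$ iterations yields (4.2).

Lemma 3.1 with $h=0$ also gives $\|g_1\|\le\beta/R$. Using (4.2) $i$ times, with $\chi\geq2$, we obtain
$$
\|g_{1+7\lceil M\rceil i}\|^2\le\tfrac43\varepsilon^2+\chi^{-2i}\beta^2/R^2 .
$$
The right-hand side is less than $4\varepsilon^2$ as soon as $\chi^i\geq\beta/(R\varepsilon)$. $\square$

Inequality (4.1) is a converse to [5, theorem 4.4]. A worst-case count $N$ at one parameter $r$ implies global linear convergence at every $R>Nr$, down to a level of order $\varepsilon/\sqrt{1-M^2}$, with $Nr$ in the role of $L$.

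The bound of theorem 4.4 has the right order in all its arguments.

**Theorem 4.5** *Let $R\geq2r>0$, let $N\geq5$ be an integer, and let $\beta,\varepsilon\in\,]0,+\infty[$ satisfy $\beta/(R\varepsilon)\geq\chi^{30}$. There is an LP having a solution such that*
$$
N(r)\le N\qquad\text{and}\qquad N(R,\beta,2\varepsilon)\geq\frac{\lceil M\rceil}{540}\,\frac{\log(\beta/(R\varepsilon))}{\log\chi}.
$$

PROOF. By time scaling, we can assume that $R=1$. Then $r\le1/2$ and $M=Nr$.

*First stage: choice of the cascade.* Let $i$ be the largest integer such that $(2i-1)r\le1/2$ and $4i+1\le N$. Then $i\geq1$. Take
$$
\bar r=\tfrac12,\quad \tau=ir,\quad s=\tfrac\tau2,\quad \eta=\chi^{-21},\quad D=\Big\lfloor\frac{M-7}2\Big\rfloor^+,\quad p=\Big\lfloor\frac{\log(\beta/\varepsilon)}{30\log\chi}\Big\rfloor\geq1 .
$$
Since $\tau\le1/2$ and $2\sigma=3\tau/4$, the first condition in (3.4) holds.

By the maximality of $i$, either $3\tau>1/2$ or $9i>N$. In both cases, $\tau\geq1/(9\chi)$. Using $\chi\geq2$ and $D\le\chi$, we get
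$$
\sigma-\theta=\frac\tau8\geq\frac1{72\chi},\qquad \alpha\le2,\qquad \nu\le20\chi,\qquad \max\big(\alpha\nu,2(D+3)^2\big)\le20\chi^2 .
$$
As $20\cdot72^2<2^{17}$, the second condition in (3.4) holds too. Moreover, $\|\zeta_0\|_G\le20\chi\le\chi^6$.

*Second stage: the parameter $r$.* Lemma 3.6(i) applies with $\kappa=2i-1$. If $D=0$, it gives $N(r)\le4i+1\le N$. If $D\geq1$, it gives
$$
rN(r)\le1+2(D+2)+3r\le2D+7\le M=Nr .
$$

*Third stage: the parameter $1$.* Scale space so that $\|\zeta_0\|_G=\beta$, and start from $\lambda_0=\iota(\zeta_0)$. By lemma 3.7, the first $p(D+1)$ constraint norms are at least $\beta\chi^{-21p-6}$. This exceeds $2\varepsilon$, because $\varepsilon\le\beta\chi^{-30p}$. Hence $N(1,\beta,2\varepsilon)\geq p(D+1)$. We conclude with $\lceil M\rceil\le2D+9\le9(D+1)$ and $p\geq\log(\beta/\varepsilon)/(60\log\chi)$. $\square$

In particular, for small tolerances, doubling the parameter can turn $N\geq5$ iterations into a number of order $N\log(\beta/(r\varepsilon))/\log N$. It can do no worse if the tolerance is doubled too.

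### 4.3 Convergence curves from a given multiplier

Example 3.5 shows that theorem 4.4 has no counterpart for a single starting multiplier. In that setting, whole convergence curves can be prescribed.

**Theorem 4.6** *Let $0<r_-<r_+$ and $\xi>0$, and let $\gamma_2\geq\dots\geq\gamma_{\bar k}\geq0$ be continuous functions on $[r_-,r_+]$. There are an LP and a QP with $Q=I$ whose runs from $\lambda_0=0$ satisfy, for every $r\in[r_-,r_+]$,*
$$
\|g_1\|\geq1/\xi\qquad\text{and}\qquad\big|\,\|g_k\|-\gamma_k(r)\,\big|\le\xi\quad\text{for }2\le k\le\bar k .
$$

PROOF. Since $\xi$ is arbitrary, lemmas 3.3 and 3.4 reduce the problem to the construction of a model. Write $[t]:=\min(t^+,1)$.

*First stage: approximation by uniform motions.* Take $v>0$ and an integer $d\geq\max\gamma_2^2/v^2$. For $1\le j\le d$, set
$$
t_{jk}(r):=\big[\gamma_k(r)^2/v^2-j+1\big],\qquad T_j(r):=1+\sum_{k=2}^{\bar k}t_{jk}(r).
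$$
Then $\sum_jt_{jk}=\gamma_k^2/v^2$. For a given $r$, and for all but at most $\bar k$ indices $j$, the sequence $(t_{jk})_k$ consists of ones followed by zeros. For these indices, $[T_j-k+1]^2=t_{jk}$. Hence $v(\sum_j[T_j-k+1]^2)^{1/2}$ is within $v\sqrt{\bar k}$ of $\gamma_k$.

Divide $[r_-,r_+]$ into $p$ intervals of length $\Delta$, and define $\pi(r)\in[0,1]^p$ by $\pi_i(r):=[(r-r_-)/\Delta-i+1]$. The piecewise affine interpolant of $r\mapsto rvT_j(r)$ on this grid has the form $B_j(\pi(r))$, with $B_j$ affine. Define $\hat z_k(r)\in\mathbb R^d$ by
$$
\hat z_{k,j}(r):=\min\big(krv,\ B_j(\pi(r))\big).
$$
The components of $(\hat z_k-\hat z_{k-1})/r$ are $v[B_j(\pi(r))/(rv)-k+1]$. Taking $v$ and then $\Delta$ small, we can make $\|\hat z_k-\hat z_{k-1}\|/r$ uniformly within $\xi/2$ of $\gamma_k$, for $2\le k\le\bar k$.

*Second stage: a model whose first iteration records $r$.* Let $Y>0$ bound the $|B_j|$ on $[0,1]^p$. Let $\omega$ be large and $E:=(\omega^2+\omega^{-2})/\Delta$. On $(a,b,z)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^d$, take the squared norm $\omega^2\|a\|^2+\omega^{-2}\|b\|^2+\|z\|^2$ and
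$$
f=E\sum_ib_i-v\sum_jz_j\quad\text{on}\quad W=\{a\geq0,\ b\geq0,\ a_i+b_i\le1,\ -Y\le z_j\le B_j(a)\}.
$$
Start with $z=0$ and $b_i=1+\omega^2Er_+$. The initial value of $a$ is chosen below.

Multiply the proximal objective by $r$ and minimize it in $z$. This gives

$$
z_{k,j}=\min\big(z_{k-1,j}+rv,\ B_j(a_k)\big). \tag{4.3}
$$

It leaves a function $\Phi(a,b)+V(a)$ on a product of triangles, where $\Phi$ collects the terms in $(a,b)$. The function $V$ has a Lipschitz constant $L_V$ independent of $\omega$, $k$, and $r$. Let $(a^*,b^*)$ minimize $\Phi$ on these triangles. By strong convexity,
$$
\tfrac12\omega^2\|a_k-a^*\|^2\le V(a^*)-V(a_k),\qquad\text{so that}\qquad\|a_k-a^*\|\le2L_V/\omega^2 .
$$

At the first iteration, $\Phi$ decreases in each $b_i\in[0,1]$, so that $b_i^*=1-a_i^*$. Minimizing in $a_i$ then gives $a_i^*=[r/\Delta+c_i]$. The constant $c_i$ does not depend on $r$ and can be set at will through the initial value of $a_i$. We choose it so that $a^*=\pi(r)$. At the later iterations, $(a^*,b^*)=(a_{k-1},0)$ as soon as $r_-E\omega^2\geq1$.

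Let $\omega\to\infty$. Uniformly in $r$ and $k\le\bar k$, we get $a_k\to\pi(r)$, and hence $z_k\to\hat z_k(r)$ by (4.3). For $k\geq2$, the contributions $\omega\|a_k-a_{k-1}\|$ and $\|b_k-b_{k-1}\|/\omega$ to the step length tend to zero. Finally, $r\|g_1\|\geq\omega Er_+\to\infty$. The result follows from (3.3). $\square$

## 5 Discussion

### 5.1 The observed rate of convergence

Figure 1 in [5] plots against $r$ the largest ratio $\|g_{k+1}\|/\|g_k\|$ observed in a run from $\lambda_0=0$ to a fixed tolerance $\varepsilon$. That curve can approximate any continuous function $\rho:[r_-,r_+]\to\,]0,1[$, even an increasing one, on a problem with $Q=I$. To see this, apply theorem 4.6 with $\gamma_k=2\varepsilon\rho^{k-2}$, with $\bar k$ so large that $\gamma_{\bar k-1}\le\varepsilon/2$, and with $\xi$ small.

This is compatible with the bound $\min(L/r,1)$, since $L$ depends on the problem.

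### 5.2 Updating the parameter

Given a desired rate $\rho_{\rm des}\in\,]0,1[$, the rule proposed in [5, (5.4)] sets, for $k\geq1$,

$$
\rho_k:=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad r_{k+1}:=r_k\max\Big(1,\frac{\rho_k}{\rho_{\rm des}}\Big). \tag{5.1}
$$

It has a logarithmic complexity bound [5, proposition 5.1]. It can nevertheless be much slower than leaving the parameter unchanged.

**Proposition 5.1** *Let $\rho_{\rm des}\in\,]0,1[$, $r>0$, and an integer $p\geq1$ be given. There is an LP with $N(r)\le5$ on which the rule (5.1), with $r_0=r_1=r$ and a suitable $\lambda_0$, takes $p+3$ iterations to terminate exactly.*

PROOF. By time scaling, assume that $\rho_{\rm des}<r<1$. Take a cascade with $D=0$, $\tau=\bar r=r$, and $\eta\le\rho_{\rm des}^2$. By lemma 3.6, it has $N(r)\le5$.

By (3.1), a step with parameter $r$ sends $r\zeta_1+(1-r)\zeta_2\in W$ to $\zeta_2$. Every point of $W$ is the result of such a step. The cascade thus has a starting point from which two steps with parameter $r$ lead to $\zeta_2$.

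Form the product with the model $f(w)=\gamma w$ on $[0,\gamma r]$, with $G=1$, started at $r(\gamma+\gamma')$ for some $\gamma'\geq\gamma>0$. This factor has $N(r)=3$, and its successive constraint norms are $\gamma',\gamma,0$. Start the LP at the image by $\iota$ of the starting point of the product.

Take $\gamma$ large. Then $\rho_1$ is close to $1$ when $\gamma'=\gamma$, and it tends to $0$ as $\gamma'\to\infty$. We can therefore choose $\gamma'$ so that $\rho_1=\rho_{\rm des}/r$, which gives $r_2=1$. The cascade then moves to $\zeta_3$. Since $\|g_3\|$ does not depend on $\gamma$, we also have $\rho_2\le\rho_{\rm des}$.

By the definition of the $\zeta_k$,
$$\|\zeta_{k+1}-\zeta_k\|_G^2\le\eta\,\|\zeta_k-\zeta_{k-1}\|_G^2\qquad\text{for }3\le k\le p+1.$$
By induction, the rule keeps $r_k=1$ and the cascade follows the run of lemma 3.7. It first reaches $0$ at iteration $p+2$. $\square$

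Our examples are worst cases. They are badly scaled, and their size grows with the number of iterations that they force. They leave intact the guarantees of [5, 4] and do not show that large parameters are a poor choice on typical problems. We do not know the largest value of $N(R)$ that is compatible with $N(r)\le5$ and $R>r$ when the number of constraints $m$ is fixed. Theorem 4.2 shows that it grows at least linearly with $m$.
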